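\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Rb}{\bar R}
\newcommand{\hP}{\hat\Psi}
\newcommand{\Err}{\mathrm{Err}}

\begin{document}

\title{\bf Minimax Functional Approximation with Curvature-Regularized Delaunay Triangulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
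\maketitle

\begin{abstract}
The Delaunay triangulation learner (DTL) of Liu and Yin fits a piecewise linear surface to $n$ noisy observations in $p$ dimensions, and penalizes the angles between the normal vectors of neighboring pieces. We determine, up to logarithmic factors, the rates of convergence of this nonconvex estimator when a thin boundary layer is trimmed. For every $p\ge2$ it is consistent for all bounded regression functions. It is minimax over surfaces of bounded bending energy, with squared error $n^{-\min\{4/(4+p),\,2/p\}}$, and for $p\ge3$ every linear smoother is polynomially worse on this class. On H\"older classes of order $1\le\beta<2$, its error under the best tuning is $n^{-\min\{2\beta/(2\beta+p),\,\beta/p\}}$, which is minimax exactly when $p\le2\beta$. The main tool is a nonlinear Poincar\'e inequality that holds on random Delaunay meshes and fails on regular grids.
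\end{abstract}

\noindent{KEY WORDS:} Curvature regularization, Local adaptivity, Minimax rate, Nonconvex penalty, Poincar\'e inequality.

\section{Introduction}

Continuous piecewise linear functions are the output of ReLU networks and of many adaptive regression methods. \citet{LY} proposed to build such a function directly on the Delaunay triangulation of the features, with one parameter for each observation. Without regularization, their Delaunay triangulation learner (DTL) interpolates the noise. It is then the simplicial interpolation analyzed by \citet{BHM}, which is not consistent in fixed dimension. The value of the DTL for noisy data therefore rests on its regularizer, a discrete curvature that compares the unit normal vectors of the fitted surface around each vertex.

Three features put this regularizer outside the usual theory of penalized least squares.
\begin{itemize}
\item[(1)] It is bounded, and hence not convex. A spike of any height has a bounded cost.
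\item[(2)] Where the surface is steep, a unit normal records the direction of the gradient and almost nothing about its length.
\item[(3)] A random Delaunay mesh contains nearly flat simplices, on which even the interpolant of a smooth function has an inaccurate normal.
\end{itemize}
Liu and Yin state a conditional bound for the regularized fit by appeal to \citet{NRWY}. That framework requires the regularizer to be a norm, so by (1) it does not apply. To our knowledge, even the consistency of the regularized DTL has remained open.

More is known about convex penalties on meshes. The variation of the gradient was used as a penalty on triangulations by \citet{KM} and \citet{PGU}. \citet{HGT} proved minimax rates for total variation regularization on the Voronoi diagram. The exponents $4/(4+p)$ and $2/p$ appear for second-order variation penalties on lattices in \citet{SWHT}, and on Delaunay meshes in \citet{Hu}. All these penalties are seminorms, and (1) and (2) do not arise for them.

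We give a statistical theory of the curvature-regularized DTL in every fixed dimension $p\ge2$. The error is the sum of the integrated and the in-sample squared errors, and rates are stated up to logarithmic factors.
\begin{itemize}
\item[(1)] The DTL satisfies an oracle inequality of the kind known for smoothing splines, with the roughness of a function $g$ measured by the bending energy
\begin{equation}\label{energy}
\cE(g)=\int_{[0,1]^p}\frac{\|\nabla^2g(x)\|^2}{1+\|\nabla g(x)\|^2}\,dx
\end{equation}
(Theorem \ref{oracle}). No bound is imposed on the height or the slope of the fit.
\item[(2)] The DTL is consistent for every bounded measurable regression function, and the risk of the DTL classifier tends to the Bayes risk (Corollary \ref{consistency}).
\item[(3)] Over bounded functions of bounded energy, the DTL attains the minimax rate $n^{-\min\{4/(4+p),\,2/p\}}$ (Theorem \ref{minimax}).
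\item[(4)] Over H\"older classes of order $\beta\in[1,2)$, the DTL is minimax if $p\le2\beta$. If $p>2\beta$, its rate is $n^{-\beta/p}$, and not even an oracle choice of the tuning parameter improves it. The same holds for $\beta=2$ on balls of polylogarithmic radius, where the critical dimension is four (Theorem \ref{holder}).
\item[(5)] The DTL is locally adaptive in the minimax sense. For $p\ge3$, no linear smoother does better than $n^{-2/(p+2)}$ on the class in (3) (Theorem \ref{linear}).
\end{itemize}
Both the upper and the lower bounds for the DTL come from one geometric fact, Theorem \ref{poincare}. On a random Delaunay mesh, a piecewise linear function with nearly constant normals is nearly affine, however steep it is.

\section{Delaunay Triangulation}

\begin{definition}
A simplex spanned by $p+1$ points of a finite set $\mathcal X\subset\RR^p$ is a Delaunay simplex if its open circumscribed ball contains no point of $\mathcal X$.
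\end{definition}

Throughout, $p\ge2$ is fixed, and $\mathcal X=\{X_1,\dots,X_n\}$ is an i.i.d.\ sample from a density $q$ on $[0,1]^p$ with $0<q_-\le q\le q_+<\infty$. Almost surely the Delaunay simplices form a triangulation of the convex hull of $\mathcal X$ \citep{Delaunay}. We write $\cN(i)$ for the set of Delaunay simplices with vertex $X_i$.

The typical spacing of the points is $h=n^{-1/p}$. We also use the slightly larger lengths
\[
\rho=h\log n,\qquad \delta=h\log^3n,\qquad \ell=2^{-J}(1-2\delta),
\]
where the integer $J$ is chosen so that $h\log^2n\le\ell<2h\log^2n$. Thus $h\ll\rho\ll\ell\ll\delta$. Put
\[
\Omega=[\delta,1-\delta]^p,\qquad \Omega_0=[\delta/2,1-\delta/2]^p .
\]
The cube $\Omega$ is divided into $2^{Jp}$ cubes of side $\ell$, called \emph{cells}. For each $t$ in the set of scales $\cT=\{2^j\ell:2\le j\le J\}$, it is also divided into cubes of side $t$, called \emph{$t$-blocks}. All cubes are parallel to the axes, and $B(x,t)$ is the closed ball with center $x$ and radius $t$.

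\section{Delaunay Triangulation Learner}

\subsection{Formalization of DTL}

We observe i.i.d.\ pairs $(X_i,y_i)$ with
\[
y_i=f(X_i)+\xi_i,\qquad |f|\le M,\qquad \E(e^{u\xi_i}\mid X_i)\le e^{\sigma^2u^2/2}\quad(u\in\RR),
\]
where $f$ is measurable and $M,\sigma>0$. In all lower bounds the errors are $N(0,\sigma^2)$ and independent of the features.

For $\Psi=(\psi_1,\dots,\psi_n)\in\RR^n$, let $F_\Psi$ be the function that is affine on each Delaunay simplex and satisfies $F_\Psi(X_i)=\psi_i$. If $G$ is its gradient on a simplex $S$, the upward unit normal of its graph is
\[
\bn(S)=\frac{(-G,1)}{W(G)},\qquad W(G)=\sqrt{1+\|G\|^2}.
\]
The curvature of \citet{LY} at the vertex $X_i$ is
\begin{equation}\label{Ri}
R_i(\Psi)=1-\binom{|\cN(i)|}{2}^{-1}\sum_{\{S,S'\}}\langle\bn(S),\bn(S')\rangle
=\binom{|\cN(i)|}{2}^{-1}\sum_{\{S,S'\}}\frac{\|\bn(S)-\bn(S')\|^2}{2},
\end{equation}
where the sums run over pairs of distinct simplices in $\cN(i)$. We set $R_i=0$ if there is no such pair. Note that $0\le R_i\le2$.

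\subsection{Optimization}

Delaunay simplices along the boundary of the cube are long and thin. Our one change to the original method is to leave this layer out. Let
\[
\cI=\{i:X_i\in\Omega\},\qquad R(\Psi)=\sum_{i:\,X_i\in\Omega_0}R_i(\Psi).
\]

\begin{definition}
A DTL fit with tuning parameter $\lambda\ge0$ is any $\hP\in\RR^n$ at which
\begin{equation}\label{objective}
\sum_{i\in\cI}(y_i-\psi_i)^2+\lambda R(\Psi)
\end{equation}
is within $1$ of its infimum over $\RR^n$. The prediction $\hat F(x)$ equals $F_{\hP}(x)$ if $x$ lies in a Delaunay simplex with all vertices in $\Omega$. Otherwise it equals the fitted value at the sample point of $\Omega$ nearest to $x$.
\end{definition}

Fits are assumed to be chosen measurably, and $\hat F=0$ if $\cI$ is empty. For vectors $u,v$ we write
\[
\langle u,v\rangle_n=\frac1n\sum_{i\in\cI}u_iv_i,\qquad \|v\|_n^2=\langle v,v\rangle_n,\qquad \|v\|_{n,1}=\frac1n\sum_{i\in\cI}|v_i|\le\|v\|_n .
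\]
For a function $g$ we write $\Psi_g=(g(X_1),\dots,g(X_n))$, and $\|g\|_1$, $\|g\|_2$ for the Lebesgue norms on $[0,1]^p$. The error of a fit is
\[
\Err=\|\hat F-f\|_2^2+\|\hP-\Psi_f\|_n^2 .
\]
The first term is taken over the whole cube, including the trimmed layer. After division by $n$, the objective \eqref{objective} becomes
\[
\|y-\Psi\|_n^2+\mu\Rb(\Psi),\qquad\text{where}\quad \mu=\lambda h^2,\quad \Rb=\frac{R}{nh^2}.
\]

In \eqref{energy} the Hessian carries the operator norm. The matrix $\nabla^2g/W(\nabla g)$ is the second fundamental form of the graph of $g$, written in the coordinates of the feature space. We study the classes
\begin{align*}
\cF(L)&=\{f\in C^2([0,1]^p):\ |f|\le M,\ \cE(f)\le L\},\\
\cC^\beta(L)&=\{f\in C^1([0,1]^p):\ |f|\le M,\ \|\nabla f\|\le L,\ \|\nabla f(x)-\nabla f(x')\|\le L\|x-x'\|^{\beta-1}\},
\end{align*}
where $L>0$ and $1\le\beta\le2$. There is no uniform bound on the slopes in $\cF(L)$.

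\section{Theoretical Properties}

The first two subsections concern only the mesh and the penalty. The statistical results follow from them.

All statements are for sufficiently large $n$. Constants $c,C>0$ may depend on $p,q_\pm,\sigma,M$, and on $\beta$ and $L$ when a class is fixed. We write $u\lesssim v$ for $u\le Cv$, and $u\asymp v$ when the reverse also holds. We write $u\preceq v$ for $u\le C(\log n)^kv$ with $k$ depending only on $p$.

\subsection{Geometrical Asymptotic Properties}

\begin{lemma}\label{mesh}
Let $r=h/(4p)$. There is an event $\cG$, determined by $\mathcal X$, with $\PP(\cG^c)\le e^{-c\log^2n}$, on which the following hold.
\begin{itemize}
\item[(1)] Every cube in $[0,1]^p$ of side $t\ge\rho/\sqrt p$ contains $\asymp nt^p$ sample points.
\item[(2)] $\Omega_0$ lies in the interior of the convex hull of $\mathcal X$, and every Delaunay simplex meeting $\Omega_0$ has circumradius at most $\rho$.
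\item[(3)] Every line segment of length $\ell$ in $\Omega_0$ contains a point $z$ such that $B(z,r)$ lies in a single Delaunay simplex.
\end{itemize}
\end{lemma}

\begin{proof}
Since $n\rho^p\ge\log^2n$, part (1) follows from Chernoff's inequality and a union bound over a grid of mesh $1/\lceil3\sqrt p/\rho\rceil$.

If (2) failed, some $x\in\Omega_0$ would belong to a closed half-space, or to a closed ball of radius larger than $\rho$, with no sample point in its interior. This set would contain a ball of radius $\rho$ that contains $x$. Such a ball lies in $[0,1]^p$, which contradicts (1).

For (3), fix a regular simplex with center $0$ and circumradius $h$. Its inradius is $h/p=4r$. Call a point $z$ \emph{protected} if $B(z,2h)$ contains exactly $p+1$ sample points, one within $c_0h$ of each vertex of this simplex translated by $z$. If $c_0=c_0(p)$ is small, these points span a simplex that contains $B(z,2r)$ and whose circumscribed ball lies in $B(z,2h)$. It is therefore a Delaunay simplex.

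Replace the sample for a moment by a Poisson process of intensity $nq$. A segment of length at least $\ell/2$ in $[2h,1-2h]^p$ contains $c\log^2n$ points spaced $5h$ apart. They are protected independently, each with probability bounded away from zero. Hence none is protected with probability at most $e^{-c\log^2n}$. Conditioning the process to have $n$ points multiplies this bound by at most $C\sqrt n$. Now take a union bound over the $O(n^2)$ such segments with endpoints in $(r/\sqrt p)\mathbb Z^p$. Every segment in (3) becomes one of these when its endpoints are moved by at most $r$. It therefore passes within $r$ of a protected point.
\end{proof}

Nearly flat simplices of bounded circumradius are called slivers. Volume estimates of the following kind are familiar in mesh generation \citep{Edelsbrunner}. The exponent $2$ is just enough for our purpose.

\begin{lemma}\label{sliver}
Fix $x_0\in\RR^p$. Let $\mathcal D$ be the set of $(x_1,\dots,x_p)$ such that $x_0,\dots,x_p$ span a simplex of circumradius at most $1$. Let $\zeta$ be the distance from $x_0$ to the hyperplane through $x_1,\dots,x_p$. Then $\mathcal D\cap\{\zeta\le\varepsilon\}$ has Lebesgue measure at most $C\varepsilon^2$. Consequently, for all $\eta\ge0$,
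\[
\int_{\mathcal D}\min(1,\eta^2/\zeta^2)\,dx_1\cdots dx_p\lesssim(\eta^2+n^{-2})\log n .
\]
\end{lemma}

\begin{proof}
We may assume $\varepsilon\le2$, since $\zeta\le2$ on $\mathcal D$. By translation invariance we may fix $x_1$ instead of $x_0$, and integrate over $x_0,x_2,\dots,x_p$.

Let $o$ and $u$ be the circumcenter and circumradius of $x_1,\dots,x_p$ within their hyperplane, and let $\nu$ be a unit normal of the hyperplane. Then $u\ge\|x_2-x_1\|/2$. Write $x_0=o+w+t\nu$ with $w\perp\nu$ and $|t|\le\varepsilon$. The circumcenter of the full simplex is $o+z\nu$ with $|z|\le1$, and
\[
\|w\|^2+(t-z)^2=u^2+z^2\le1 .
\]
Hence $\|w\|\le1$ and $|\|w\|^2-u^2|\le4\varepsilon$, so that $|\|w\|-u|\le4\varepsilon/u$. The admissible points $x_0$ thus have measure at most $C\varepsilon^2/\|x_2-x_1\|$. As $p\ge2$, this is integrable over $x_2,\dots,x_p\in B(x_1,2)$, which proves the first claim.

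By the first claim, the integral is at most $C\int_0^1\min(1,\eta^2/v)\,dv$. The second claim follows on replacing $\eta$ by $\max(\eta,1/n)$.
\end{proof}

The next result bounds the expected penalty of a sampled function by its bending energy, with no condition on its slope.

\begin{theorem}\label{sampling}
Uniformly over $g\in C^2([0,1]^p)$,
\[
\E\{1_{\cG}\,\Rb(\Psi_g)\}\preceq\cE(g)+n^{-1}.
\]
\end{theorem}

\begin{proof}
Write $W=W(\nabla g)$, $\kappa=\|\nabla^2g\|/W$ and $\nu=(-\nabla g,1)/W$. Let $H(z,x)$ be the integral of $\kappa$ along the segment $[z,x]$ with respect to arc length. Since $\|\nabla\log W\|\le\kappa$, the condition $H(z,x)\le1$ implies $W\le3W(z)$ on the segment. Two integrations then give
\begin{equation}\label{taylor}
|g(x)-g(z)-\langle\nabla g(z),x-z\rangle|\le3\|x-z\|\,W(z)H(z,x).
\end{equation}

Let $S\subset B(z,3\rho)$ be a Delaunay simplex of circumradius at most $\rho$. Denote its vertices by $x_0,\dots,x_p$ and the corresponding heights by $\rho\zeta_0,\dots,\rho\zeta_p$. We claim that the normal of $F_{\Psi_g}$ satisfies
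\begin{equation}\label{normalerror}
\|\bn(S)-\nu(z)\|^2\lesssim\sum_{j=0}^p\min\{1,H(z,x_j)^2/\zeta_j^2\}.
\end{equation}
If some $H(z,x_j)>1$, this is trivial because $\zeta_j\le2$. Otherwise \eqref{taylor} holds at every vertex. The $j$th barycentric coordinate has a gradient of length $1/(\rho\zeta_j)$, so the gradient $G$ on $S$ satisfies
\[
\|G-\nabla g(z)\|\le9W(z)\sum_jH(z,x_j)/\zeta_j .
\]
As $\|\bn(S)-\nu(z)\|\le2\|G-\nabla g(z)\|/W(z)$, the claim follows.

By \eqref{Ri}, $R_i\le2\max_{S\in\cN(i)}\|\bn(S)-\nu(z)\|^2$ for every $z$. Average this over $z\in B(X_i,\rho)$ and sum over $i$. On $\cG$, Lemma \ref{mesh}(2) and \eqref{normalerror} give
\[
R(\Psi_g)\lesssim\rho^{-p}\int_{[3\rho,1-3\rho]^p}\ \sum_{(x_0,\dots,x_p)}\min\{1,H(z,x_0)^2/\zeta_0^2\}\,dz .
\]
Here the sum runs over all ordered tuples of distinct sample points in $B(z,3\rho)$ with circumradius at most $\rho$, whether or not they are Delaunay. Taking expectations and using Lemma \ref{sliver} at scale $\rho$,
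\[
\E\{1_\cG R(\Psi_g)\}\lesssim\frac{n(n\rho^p)^p\log n}{\rho^p}\int_{[3\rho,1-3\rho]^p}\int_{B(0,3\rho)}\{H(z,z+w)^2+n^{-2}\}\,dw\,dz .
\]
By Jensen's inequality, $H(z,z+w)^2\le\|w\|^2\int_0^1\kappa(z+tw)^2dt$, whose integral over $z$ is at most $9\rho^2\cE(g)$. Therefore $\E\{1_\cG R(\Psi_g)\}\preceq nh^2\cE(g)+n^{-1}$. Divide by $nh^2\ge1$.
\end{proof}

\subsection{Geometrical Rigidity Properties}

We now show that a small penalty forces a fit to be close to affine. Let $d=2\sqrt p\,\ell$. For a cell $Q$ with center $x_Q$, the concentric cube $3Q$ of side $3\ell$ lies in $B(x_Q,d)$. Given $\Psi$, let $\theta_Q$ be the largest value of $\|\bn(S)-\bn(S')\|$ over Delaunay simplices $S,S'$ meeting $B(x_Q,3d)$.

\begin{lemma}\label{rigidity}
There is a number $K\asymp\log^4n$ such that on $\cG$, for every $\Psi\in\RR^n$, the quantities $\varepsilon_Q=K\theta_Q$ have the following properties.
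\begin{itemize}
\item[(1)] $\sum_Q\varepsilon_Q^2\preceq R(\Psi)$.
\item[(2)] If $\varepsilon_Q\le1$, there is an affine function $\phi_Q$ with $|F_\Psi-\phi_Q|\le\varepsilon_Q\,\ell\,W(\nabla\phi_Q)$ on $3Q$.
\end{itemize}
\end{lemma}

\begin{proof}
(1) Two simplices meeting $B(x_Q,3d)$ are joined by a chain of distinct simplices meeting this ball, in which consecutive members share a vertex. These vertices lie in $B(x_Q,4d)\subset\Omega_0$, and all their neighbors lie in $B(x_Q,5d)$. The last ball contains $\preceq1$ sample points. Hence the length of the chain and the numbers $|\cN(i)|$ involved are $\preceq1$. If $S,S'\in\cN(i)$, then $\|\bn(S)-\bn(S')\|^2\le|\cN(i)|^2R_i$ by \eqref{Ri}. Thus
\[
\theta_Q^2\preceq\sum_{i:\,X_i\in B(x_Q,4d)}R_i .
\]
The balls $B(x_Q,4d)$ have bounded overlap, so (1) follows.

(2) Take $K=C_0(d/r)^2$ with $C_0=C_0(p)$ large. The constants $C$ below do not depend on $C_0$ once it is large. Write $F=F_\Psi$ and $\theta=\theta_Q\le1/K$, and move $x_Q$ to the origin. Let $G_0$ be the gradient on a simplex containing the origin, and let $G$ be the gradient on any simplex meeting $B(0,3d)$.

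Suppose first that $\|G_0\|\le1$. All the normals involved then have last coordinate at least $1/\sqrt2-\theta\ge1/2$, so $\|G-G_0\|\le C\theta$. Integration along segments shows that $\phi_Q(x)=F(0)+\langle G_0,x\rangle$ has the required property.

Suppose now that $\|G_0\|>1$. Put $e=G_0/\|G_0\|$, and let $\perp$ denote the component orthogonal to $e$. Comparing the normals gives $\langle G,e\rangle\ge W(G)/2$ and $\|G^\perp\|\le\theta W(G)$. Hence
\[
\langle G,e\rangle>0,\qquad \|G^\perp\|\le2\theta\langle G,e\rangle .
\]
So within $B(0,3d)$, the function $F$ is nondecreasing in every direction $w$ with $\langle w,e\rangle\ge2\theta\|w^\perp\|$. Put $\gamma(t)=F(te)$ and $\eta=2\theta d\le r/16$. We obtain
\begin{equation}\label{sandwich}
\gamma(t-\eta)\le F(te+w)\le\gamma(t+\eta)\qquad\text{for } w\perp e,\ \|w\|\le d,\ |t|\le2d .
\end{equation}

It remains to show that the profile $\gamma$ is nearly affine, and here we use the randomness of the mesh. Let $t_j=jr/2$ for the integers $j$ with $|t_j|\le3d/2$. Since $p\ge2$, there is a segment of length $\ell$ centered at $t_je$ and orthogonal to $e$. By Lemma \ref{mesh}(3), it contains a point $t_je+w_j$ such that $F$ is affine on the ball of radius $r$ about this point. Thus $\gamma_j(t)=F(te+w_j)$ is affine for $|t-t_j|\le r$, with some slope $m_j>0$. By \eqref{sandwich}, $\gamma_j(t-\eta)\le\gamma(t)\le\gamma_j(t+\eta)$ for $|t-t_j|\le r/2$, so
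\begin{equation}\label{profile}
|\gamma(t)-\gamma_j(t)|\le m_j\eta\qquad\text{for }|t-t_j|\le r/2 .
\end{equation}

Both $j$ and $j+1$ can be used in \eqref{profile} on the interval $[t_j,t_{j+1}]$. The increment of $\gamma$ over this interval therefore lies between $m_k(r/2-2\eta)$ and $m_k(r/2+2\eta)$, for $k=j$ and for $k=j+1$. Consequently $|\log(m_{j+1}/m_j)|\le C\eta/r$. Since $|j|\le3d/r$ and $\theta(d/r)^2\le1/C_0$, we get
\[
|m_j-m_0|\le C\theta(d/r)^2m_0\qquad\text{for all }j .
\]
Adding the increments, and using \eqref{profile} on the last incomplete interval, gives
\[
|\gamma(t)-\gamma(0)-m_0t|\le C\theta(d/r)^2\,d\,m_0\qquad\text{for }|t|\le5d/4 .
\]
By \eqref{sandwich}, a bound of the same form holds for $|F-\phi_Q|$ on $B(0,d)$, where $\phi_Q(x)=F(0)+m_0\langle x,e\rangle$. As $m_0\le W(\nabla\phi_Q)$, this proves (2) when $C_0$ is large.
\end{proof}

For $t\in\cT$, let $\cA_t\subset\RR^{\cI}$ be the space of vectors that agree with an affine function of $X_i$ on each $t$-block. Let $d_1(\Psi,t)$ be the $\|\cdot\|_{n,1}$ distance from $\Psi$ to $\cA_t$. Let $d_2(\Psi,t)$ be the $\|\cdot\|_n$ distance from $\Psi$ to the vectors that are constant on each $t$-block.

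We shall use an elementary fact. If $\phi$ is affine on a cube $U$ of side $t$ and $m=\max_U|\phi|$, then
\begin{equation}\label{corner}
t\|\nabla\phi\|\le2m,\qquad\text{and }|\phi|\ge m/2\text{ on a corner subcube of side }t/4 .
\end{equation}
Indeed, the maximum is attained at a vertex $v$, and the subcube is $\frac34v+\frac14U$.

\begin{theorem}[Nonlinear Poincar\'e Inequality]\label{poincare}
On $\cG$, simultaneously for all $\Psi\in\RR^n$ and all $t\in\cT$,
\[
d_1(\Psi,t)\preceq t\,\Rb(\Psi)^{1/2}\,\{t+d_2(\Psi,t)\}.
\]
\end{theorem}

The proof propagates Lemma \ref{rigidity} along canonical paths, as in \citet{DS}. Paths that meet too much curvature are discarded, in the spirit of the Poincar\'e inequality with an exceptional set of \citet{DCL}.

\begin{proof}
Fix a $t$-block $U$ and put $k=t/\ell$. The block contains $N\asymp nt^p$ sample points, and each of its $k^p$ cells contains $\asymp N/k^p$ of them. Subtract a constant from $\Psi$ so that its mean over these points is zero. Define
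\[
\omega_U^2=\frac1N\sum_{X_i\in U}\psi_i^2,\qquad b_U=k^{2-p}\sum_{Q\subset U}\varepsilon_Q^2 .
\]
We shall find an affine function $\phi$ with
\begin{equation}\label{local}
\frac1N\sum_{X_i\in U}|\psi_i-\phi(X_i)|\lesssim b_U^{1/2}(t+\omega_U).
\end{equation}

\emph{Step 1: a base cell.} Join each ordered pair of cells of $U$ by the path of adjacent cells that corrects the coordinates one after another. A path has at most $pk$ cells, and a cell lies on at most $pk^{p+1}$ paths. Let $H(Q,Q')$ be the sum of $\varepsilon$ over the path from $Q$ to $Q'$, endpoints included. The Cauchy--Schwarz inequality gives $\sum_{Q,Q'}H(Q,Q')^2\le p^2k^{2p}b_U$. Hence there is a cell $Q_0$ such that $H(Q)=H(Q_0,Q)$ satisfies
\begin{equation}\label{base}
k^{-p}\sum_{Q\subset U}H(Q)^2\le p^2b_U .
\end{equation}

\emph{Step 2: propagation.} Suppose $H(Q)\le1/8$, and let $Q_0,Q_1,\dots$ be the path to $Q$. Write $\phi_j=\phi_{Q_j}$, $W_j=W(\nabla\phi_j)$ and $\eta_j=\varepsilon_{Q_j}W_j+\varepsilon_{Q_{j+1}}W_{j+1}$. Lemma \ref{rigidity}(2) gives $|\phi_{j+1}-\phi_j|\le\ell\eta_j$ on $Q_j$. By \eqref{corner},
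\[
\|\nabla\phi_{j+1}-\nabla\phi_j\|\le2\eta_j,\qquad |\phi_{j+1}-\phi_j|\lesssim t\eta_j\ \text{ on }U .
\]
The first inequality yields $\max_jW_j\le W_0+4H(Q)\max_jW_j$, so $\max_jW_j\le2W_0$. Put $\phi=\phi_0$ and $m=\max_U|\phi|$, so that $tW_0\le t+2m$. Summing the second inequality along the path gives
\begin{equation}\label{propagate}
|\psi_i-\phi(X_i)|\le C_1H(Q)(t+2m)\qquad\text{for }X_i\in Q,
\end{equation}
with a constant $C_1\ge1$.

\emph{Step 3: the size of $\phi$.} Call $Q$ good if $H(Q)\le1/(8C_1)$, and bad otherwise. By \eqref{base}, the proportion of bad cells is at most $64C_1^2p^2b_U$. If this number exceeds $4^{-p}/2$, then $b_U\gtrsim1$ and \eqref{local} holds with the zero function.

Otherwise $b_U\lesssim1$, and good cells exist, so $\phi$ is defined. The corner subcube in \eqref{corner} is a union of cells, at least half of which are good. On these cells \eqref{propagate} gives
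\[
|\psi_i|\ge m/2-(t+2m)/8=m/4-t/8 .
\]
They contain a fixed proportion of the $N$ points, so $m\lesssim t+\omega_U$.

\emph{Step 4: summation.} By \eqref{base} and \eqref{propagate}, the good cells contribute $\lesssim b_U^{1/2}(t+m)$ to the left side of \eqref{local}. The bad cells contain a proportion $\lesssim b_U$ of the points. By the Cauchy--Schwarz inequality they contribute $\lesssim b_U^{1/2}\omega_U+b_Um$. This proves \eqref{local}.

Summing \eqref{local} over the blocks,
\[
d_1(\Psi,t)\lesssim\sum_Ut^pb_U^{1/2}(t+\omega_U)\lesssim\Big(\sum_Ut^pb_U\Big)^{1/2}\{t+d_2(\Psi,t)\}.
\]
Finally, Lemma \ref{rigidity}(1) gives $\sum_Ut^pb_U=t^2\ell^{p-2}\sum_Q\varepsilon_Q^2\preceq t^2h^{p-2}R(\Psi)=t^2\Rb(\Psi)$.
\end{proof}

\begin{remark}\rm
Theorem \ref{poincare} is false for a triangulated cubic grid. Take the values of $T\gamma(x_1)$ at the grid points, where $x_1$ is the first coordinate and $\gamma$ is strictly increasing and strictly convex. The interpolant depends only on $x_1$. As $T\to\infty$ with the grid fixed, its penalty is $O(T^{-2})$. The right side of the inequality then stays bounded, while the left side grows like $T$.
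\end{remark}

\subsection{General Case}

Theorem \ref{poincare} limits the correlation between the noise and any vector of small curvature. Define
\[
\Gamma(\Psi)=1+\max_{t\in\cT}d_2(\Psi,t)/t,\qquad \alpha_t=(nt^p)^{-1/2}.
\]

\begin{lemma}\label{noise}
There are an exponent $a_0=a_0(p)>0$ and an event $\cG_1\subset\cG$ with $\PP(\cG_1^c)\le e^{-c\log^2n}$ such that the following holds on $\cG_1$, with $\Lambda=(\log n)^{a_0}$. For all $s\in\cT$ and $\Psi,\Psi'\in\RR^n$, the difference $v=\Psi-\Psi'$ satisfies
\[
2|\langle\xi,v\rangle_n|\le\Lambda\alpha_s\|v\|_n+\Lambda\{\Rb(\Psi)+\Rb(\Psi')\}^{1/2}\big\{(h^2+\alpha_ss^2)\Gamma(\Psi')+h\|v\|_n\big\}.
\]
\end{lemma}

\begin{proof}
Let $P_t$ be the orthogonal projection of $\RR^\cI$ onto $\cA_t$. On $\cG$, \eqref{corner} and Lemma \ref{mesh}(1) give
\[
(P_t)_{ii}=\max_{0\ne u\in\cA_t}\frac{u_i^2}{\sum_ju_j^2}\lesssim\alpha_t^2 .
\]
Given $\mathcal X$, the variable $(P_t\xi)_i$ is sub-Gaussian with variance proxy $\sigma^2(P_t)_{ii}$. Let $\cG_1$ be the part of $\cG$ on which $|\xi_i|\le\log n$ and $|(P_t\xi)_i|\le\alpha_t\log n$ for all $i\in\cI$ and $t\in\cT$. A union bound gives the stated probability.

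With the convention that $P_{2\ell}$ is the identity,
\[
\xi=P_s\xi+\sum_{t\in\cT,\ t\le s}(P_{t/2}-P_t)\xi .
\]
The spaces $\cA_t$ are nested, so the term with index $t$ is orthogonal to $\cA_t$. Its entries are $\preceq\alpha_t$ in absolute value; for $t=4\ell$ this uses $n\ell^p\preceq1$. Hence
\[
|\langle\xi,v\rangle_n|\preceq\alpha_s\|v\|_n+\sum_{t\in\cT,\ t\le s}\alpha_t\,d_1(v,t).
\]
We have $d_1(v,t)\le d_1(\Psi,t)+d_1(\Psi',t)$ and $d_2(\Psi,t)\le d_2(\Psi',t)+\|v\|_n$. Theorem \ref{poincare}, applied to $\Psi$ and to $\Psi'$, therefore gives
\[
d_1(v,t)\preceq\{\Rb(\Psi)+\Rb(\Psi')\}^{1/2}\{t^2\Gamma(\Psi')+t\|v\|_n\}.
\]
For $h\le t\le s$ we have $\alpha_tt=h(h/t)^{p/2-1}\le h$. Also $\alpha_tt^2\le h^2+\alpha_ss^2$, because $\alpha_tt^2$ is monotone in $t$. There are $O(\log n)$ scales, and the lemma follows.
\end{proof}

From now on $a=2a_0+1$, so that $\lambda\ge\log^an$ implies $\lambda\ge4\Lambda^2$.

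\subsubsection*{Regression}

\begin{theorem}[Oracle Inequality]\label{oracle}
Let $\log^an\le\lambda\le n^{2/p}$ and $\mu=\lambda n^{-2/p}$. For every measurable $f$ with $|f|\le M$, every DTL fit satisfies
\[
\E\,\Err\preceq\inf_{g\in C^2([0,1]^p)}\left\{\|f-g\|_2^2+\mu\,\cE(g)+\big(1+\|\nabla g\|_2^2\big)\left(\frac1{n\mu^{p/4}}+n^{-2/p}\right)\right\}.
\]
\end{theorem}

\begin{proof}
Comparing the objective at $\hP$ and at $0$ shows that $|\hat\psi_i|\le1+2(\sum_jy_j^2)^{1/2}$ for all $i\in\cI$. By the Cauchy--Schwarz inequality, $\E(1_{\cG_1^c}\Err)\le1/n$. We may therefore work on $\cG_1$.

Fix $g$, and put $v=\hP-\Psi_g$, $Z=\Rb(\hP)+\Rb(\Psi_g)$ and $\Gamma=\Gamma(\Psi_g)$. Compare the objective at $\hP$ and at $\Psi_g$, and use $\|\hP-\Psi_f\|_n^2\ge\frac12\|v\|_n^2-\|\Psi_g-\Psi_f\|_n^2$. This gives
\[
\tfrac12\|v\|_n^2+\mu Z\le2\|\Psi_g-\Psi_f\|_n^2+2\mu\Rb(\Psi_g)+2\langle\xi,v\rangle_n+n^{-1}.
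\]
The three terms of Lemma \ref{noise} are bounded by
\begin{align*}
\Lambda\alpha_s\|v\|_n&\le\tfrac18\|v\|_n^2+2\Lambda^2\alpha_s^2,\\
\Lambda Z^{1/2}(h^2+\alpha_ss^2)\Gamma&\le\tfrac12\mu Z+\Lambda^2\Gamma^2(h^4+\alpha_s^2s^4)/\mu,\\
\Lambda Z^{1/2}h\|v\|_n&\le\tfrac12\mu Z+\tfrac18\|v\|_n^2,
\end{align*}
where the last line uses $\lambda\ge4\Lambda^2$. Since $h^2\le\mu\le1$, we can choose $s\in\cT$ with $s\asymp\mu^{1/4}$. Then
\begin{equation}\label{insample}
\|v\|_n^2\le8\|\Psi_g-\Psi_f\|_n^2+8\mu\Rb(\Psi_g)+C\Lambda^2\Gamma^2\left(\frac1{n\mu^{p/4}}+h^2\right).
\end{equation}
The first term has expectation at most $8q_+\|f-g\|_2^2$, and Theorem \ref{sampling} bounds the second. The classical Poincar\'e inequality on each block gives $\E\,d_2(\Psi_g,t)^2\lesssim t^2\|\nabla g\|_2^2$, so $\E\Gamma^2\preceq1+\|\nabla g\|_2^2$. This proves the bound for the in-sample error.

For the integrated error, write $\hat F(x)=\sum_{i\in\cI}w_i(x)\hat\psi_i$, where the weights are nonnegative and sum to one. On $\cG$, $w_i(x)=0$ unless $\|X_i-x\|\le2\sqrt p\,\delta$. In particular,
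\begin{equation}\label{weights}
\bar w_i:=\int_{[0,1]^p}w_i(x)\,dx\lesssim\delta^p\preceq1/n .
\end{equation}
Put $\tilde g=\sum_{i\in\cI}w_i\,g(X_i)$. Jensen's inequality gives $\|\hat F-\tilde g\|_2^2\le\sum_i\bar w_iv_i^2\preceq\|v\|_n^2$, and also
\begin{equation}\label{interp}
\E(1_\cG\|\tilde g-g\|_2^2)\lesssim n\iint_{\|x-x'\|\le2\sqrt p\,\delta}|g(x)-g(x')|^2dx\,dx'\lesssim n\delta^{p+2}\|\nabla g\|_2^2\preceq h^2\|\nabla g\|_2^2 .
\end{equation}
The triangle inequality completes the proof.
\end{proof}

\subsubsection*{Consistency and Classification}

\begin{corollary}\label{consistency}
Let $\log^an\le\lambda\le n^{2/p-\epsilon}$ for some fixed $\epsilon>0$. Then $\E\|\hat F-f\|_1\to0$ for every bounded measurable $f$. If $y\in\{0,1\}$, the misclassification risk of the rule $1\{\hat F(x)>1/2\}$ tends to the Bayes risk, with no assumption on $\PP(y=1\mid X=x)$.
\end{corollary}

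\begin{proof}
We first show that $\E(1_\cG\,n\sum_i\bar w_i^2)\lesssim1$. By \eqref{weights}, the points within $4\sqrt p\,\delta$ of the boundary of $[0,1]^p$ contribute $\preceq\delta$, which is $o(1)$.

For any other point, $w_i$ is supported on the simplices of $\cN(i)$. Thus $\bar w_i\lesssim\rho_i^p$, where $\rho_i$ is their largest circumradius, and $\rho_i\le\rho$ on $\cG$. If $\rho_i>t$ with $t\le\rho$, then $X_i$ lies on the boundary of an empty open ball of radius $t$. That ball contains an open ball of radius $t/2$ centered at $X_i+te$, for some $e$ in a fixed $\frac12$-net of the unit sphere. Hence $\PP(\rho_i>t\mid X_i)\le Ce^{-cnt^p}$. Integrating this tail proves the claim.

Now fix $g\in C^2$. By the assumption on $\lambda$, the last two terms of \eqref{insample} have expectation $o(1)$ on $\cG_1$. Moreover,
\[
\|\hat F-\tilde g\|_1\le\sum_i\bar w_i|v_i|\le\Big(n\sum_i\bar w_i^2\Big)^{1/2}\|v\|_n .
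\]
With \eqref{interp} and the Cauchy--Schwarz inequality, this gives $\limsup_n\E\|\hat F-f\|_1\lesssim\|f-g\|_2$. The right side can be made arbitrarily small.

For classification, $f(x)=\PP(y=1\mid X=x)$ and the errors are bounded. The excess risk of the plug-in rule is at most $2\int|\hat F-f|\,q$ \citep[Theorem 2.2]{DGL}.
\end{proof}

\subsection{Bounded Energy Case}

We use the classical lower bound of \citet{Stone}. With Gaussian errors, every estimator $\tilde F$ satisfies
\begin{equation}\label{stone}
\sup_{f\in\cC^\beta(L)\cap C^\infty}\E\|\tilde F-f\|_2^2\gtrsim n^{-2\beta/(2\beta+p)},
\end{equation}
and this is the minimax rate over $\cC^\beta(L)$. For $p\ge3$, the class $\cF(L)$ also contains functions with many narrow peaks of full height.

\begin{lemma}\label{bumps}
Let $p\ge3$ and let $s>0$ be small. There are $m\asymp s^{-p}$ smooth functions $g_1,\dots,g_m$, supported in disjoint balls of radius $s$ in $[0,1]^p$, with $0\le g_j\le M$ and $\|g_j\|_2^2\asymp s^p$. There is also an integer $N\asymp s^{2-p}/\log^2(1/s)$, with $1\le N\le m$, such that every sum of $N$ distinct $g_j$, with arbitrary signs, belongs to $\cF(L)$.
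\end{lemma}

\begin{proof}
Let $\chi$ be smooth, with $0\le\chi\le1$, supported in $[1/2,1]$ and equal to $1$ on $[5/8,7/8]$. Define
\[
g(x)=\int_{\|x\|}^\infty\sinh\{T\chi(u/s)\}\,du,
\]
with $T>0$ chosen so that $g(0)=M$. Then $(s/4)\sinh T\le M$, so $T\lesssim\log(1/s)$. The function $g$ equals $M$ on $B(0,s/2)$ and vanishes outside $B(0,s)$.

In the annulus between these balls, $W(\nabla g)=\cosh(T\chi)$. The Hessian has the radial eigenvalue $-(T/s)\chi'\cosh(T\chi)$ and the tangential eigenvalues $-\sinh(T\chi)/\|x\|$. Hence
\[
\cE(g)\lesssim(1+T^2)s^{p-2}\lesssim s^{p-2}\log^2(1/s).
\]
Take translates of $g$, and note that $\cE$ is even and is additive over disjoint supports.
\end{proof}

\begin{theorem}[Minimax Optimality]\label{minimax}
Let $p\ge2$ and $\lambda=\max\{n^{2/p-4/(4+p)},\log^an\}$. Then
\[
\sup_{f\in\cF(L)}\E\,\Err\preceq n^{-\min\{4/(4+p),\,2/p\}} .
\]
With Gaussian errors, every estimator $\tilde F$ satisfies
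\[
\sup_{f\in\cF(L)}\E\|\tilde F-f\|_2^2\gtrsim n^{-\min\{4/(4+p),\,2/p\}}/\log^2n .
\]
\end{theorem}

\begin{proof}
If $u\in C^2([0,1])$ and $|u|\le M$, then $\max|u'|\le2M+\int|u''|$. Integration by parts gives $\int(u')^2\le4M^2+3M\int|u''|$. Apply this to $f\in\cF(L)$ along all lines parallel to the axes:
\[
\|\nabla f\|_2^2\le4pM^2+3pM\int\|\nabla^2f\|\le4pM^2+3pM\,\cE(f)^{1/2}\big(1+\|\nabla f\|_2^2\big)^{1/2}.
\]
Hence $\|\nabla f\|_2\lesssim1$. Our choice of $\lambda$ gives $\mu=\max\{n^{-4/(4+p)},h^2\log^an\}$, so that $1/(n\mu^{p/4})\le\mu$ and $h^2\le\mu$. Theorem \ref{oracle} with $g=f$ yields $\E\,\Err\preceq\mu$.

The class $\cF(L)$ contains the smooth members of $\cC^2(\sqrt L)$, so \eqref{stone} proves the lower bound for $p\le4$. For $p\ge5$, use Lemma \ref{bumps} with $s=h$, and let $f=\sum_{j\le N}\pm g_j$ with independent uniform signs. With probability bounded away from zero, the support of a given $g_j$ contains no sample point. Its sign is then independent of the data, and the expected squared error on its support is at least $\|g_j\|_2^2$. The Bayes risk is therefore $\gtrsim Nh^p\asymp h^2/\log^2n$.
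\end{proof}

\subsection{Smooth Case}

Theorem \ref{oracle} does not allow $\mu$ to fall below $n^{-2/p}$. This limit belongs to the learner itself. Because each $R_i$ is bounded, a small $\lambda$ lets the fit follow the noise. A value of $\lambda$ large enough to prevent this already flattens oscillations at scales just below $n^{-1/(2p)}$. The resulting exponent is the one found by \citet{BM} for minimum contrast estimators over classes of large entropy.

\begin{theorem}[Exact Rate]\label{holder}
Let $p\ge2$ and $1\le\beta<2$.
\begin{itemize}
\item[(1)] With $\lambda=\max\{n^{2/p-4/(2\beta+p)},\log^an\}$,
\[
\sup_{f\in\cC^\beta(L)}\E\,\Err\preceq n^{-\min\{2\beta/(2\beta+p),\,\beta/p\}} .
\]
\item[(2)] Let $p>2\beta$ and let the errors be Gaussian. There is $f=f_n\in\cC^\beta(L)$ such that, with probability tending to one, all DTL fits satisfy
\begin{align*}
\|\hP-\Psi_f\|_n^2&\succeq n^{-\beta/p}\quad\text{simultaneously for all }\lambda\ge0,\\
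\|\hat F-f\|_2^2&\succeq n^{-\beta/p}\quad\text{simultaneously for all }\lambda\ge\log^an .
\end{align*}
\end{itemize}
For $\beta=2$, part (1) holds as stated, and both parts hold with $L=(\log n)^b$ for a suitable $b=b(p)$.
\end{theorem}

Together with \eqref{stone}, this shows that the best tuned DTL is minimax for $\Err$ on these classes, up to logarithmic factors, if and only if $p\le2\beta$.

\begin{proof}
(1) Extend $f$ to $\RR^p$ with comparable H\"older norm. Let $g$ be its convolution with a smooth, even, compactly supported probability density of bandwidth $s=\mu^{1/4}$. Then
\[
|f-g|\le C(1+L)s^\beta,\qquad \|\nabla g\|\le C(1+L),\qquad \|\nabla^2g\|\le C(1+L)s^{\beta-2},
\]
with $C$ independent of $L$. Here $\mu=\max\{n^{-4/(2\beta+p)},h^2\log^an\}$, so both $1/(n\mu^{p/4})$ and $h^2$ are at most $\mu^{\beta/2}$. Theorem \ref{oracle} gives $\E\,\Err\preceq(1+L)^2\mu^{\beta/2}$.

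(2) Let $b$ be a large constant, to be fixed at the end. Choose $s\in\cT$ with $s^2\asymp h(\log n)^{-b}$, and let
\[
f(x)=A\cos\{4\pi(x_1-\delta)/s\},\qquad A=cLs^\beta .
\]
For a small absolute constant $c$, we have $f\in\cC^\beta(L)$. For large $n$,
\begin{equation}\label{relations}
h\lesssim A\lesssim s,\qquad s^2\le h,\qquad \alpha_s\le A .
\end{equation}
The bound $h\lesssim A$ holds because $\beta<2$, or because $L=(\log n)^b$ when $\beta=2$. The last bound holds because $\beta/p<1/2$, while $\alpha_s^2=n^{-1/2+o(1)}$ and $A^2=n^{-\beta/p+o(1)}$. The powers of $\log n$ hidden in $\preceq$ below do not depend on $b$.

\emph{Step 1: $f$ is far from affine on every block.} Let $\phi$ be affine on an $s$-block $U$. Consider the center of $U$ and its two translates by $\pm s/4$ along the first axis. The second difference of $f-\phi$ at these three points is $-4A$. So $|f-\phi|\ge A$ at one of them, say $x^*$.

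Suppose $(f-\phi)(x^*)\ge A$; the other sign is symmetric. Among the $2^p$ cubes of side $s/30$ with vertex $x^*$, there is one, $U'$, on which $\phi\le\phi(x^*)$. On it, $f\ge f(x^*)-A/2$. Hence
\begin{equation}\label{far}
|f-\phi|\ge A/2\ \text{ on }U',\qquad \operatorname{dist}(U',\partial U)\ge s/5 .
\end{equation}

\emph{Step 2: an accurate fit is far from affine.} We work on the event $\cG_1\cap\{\|\xi\|_n\ge\sigma/2\}$, whose probability tends to one. Let $c_1>0$ be a small constant. It suffices to rule out a fit satisfying either
\[
\text{(i) }\ \|\hP-\Psi_f\|_n\le c_1A,\qquad\text{or}\qquad\text{(ii) }\ \|\hat F-f\|_2\le c_1A\ \text{ and }\ \lambda\ge\log^an .
\]
In case (i), \eqref{far} and Lemma \ref{mesh}(1) give $d_1(\Psi_f,s)\gtrsim A$. Hence $d_1(\hP,s)\gtrsim A$ if $c_1$ is small.

In case (ii), let $\phi$ be a blockwise affine function attaining $d_1(\hP,s)$, and take the corresponding cubes $U'$. All simplices meeting $U'$ lie in $U$, so $\hat F-\phi=\sum_iw_i\{\hat\psi_i-\phi(X_i)\}$ on $U'$. By \eqref{far} and \eqref{weights}, if $c_1$ is small,
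\[
A\lesssim\sum_U\int_{U'}|\hat F-\phi|\preceq d_1(\hP,s).
\]
Thus $A\preceq d_1(\hP,s)$ in both cases.

\emph{Step 3: such a fit has small curvature.} Put $u=\|\hP\|_n$ and $z=h\Rb(\hP)^{1/2}$. Comparison with the zero vector gives $u^2+\lambda z^2\le2\langle\Psi_f+\xi,\hP\rangle_n+1/n$. Apply Lemma \ref{noise} with $\Psi'=0$, and use \eqref{relations} and $1/n\le h^2$:
\begin{equation}\label{zero}
u^2+\lambda z^2\le C\Lambda A(u+z)+\Lambda uz+CA^2 .
\end{equation}
In case (ii), $\Lambda uz\le(u^2+\lambda z^2)/4$, so \eqref{zero} gives $u+z\lesssim\Lambda A$.

In case (i), $u\lesssim A$. Comparison with the vector $y$, whose penalty is at most $2n$, gives
\[
2\lambda+1/n\ge\|y-\hP\|_n^2\ge(\sigma/2-c_1A)^2 .
\]
Thus $\lambda\gtrsim1$, and \eqref{zero} again gives $u+z\lesssim\Lambda A$.

\emph{Step 4: contradiction.} Since $d_2(\hP,s)\le u$ and $A\lesssim s$, Theorem \ref{poincare} yields
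\[
A\preceq d_1(\hP,s)\preceq s\,\frac zh\,(s+u)\preceq A\,\frac{s^2}h\asymp A(\log n)^{-b}.
\]
This is impossible when $b=b(p)$ is large. So neither (i) nor (ii) can occur. As $A^2\succeq n^{-\beta/p}$ for this fixed $b$, the proof is complete.
\end{proof}

\section{Comparisons of Statistical Learners}

\citet{LY} illustrated the local adaptivity of the DTL on simulated data. A standard mathematical test of this property is whether a learner outperforms all linear smoothers over a class of spatially inhomogeneous functions \citep{DJ}.

A linear smoother has the form $\tilde F(x)=\sum_iw_i(x;\mathcal X)\,y_i$, with arbitrary real weights. Examples are kernel, nearest neighbor and local polynomial regression, thin-plate splines, kernel ridge regression, the unregularized DTL, and the crystallization learner of \citet{GY}, provided that their tuning does not use the responses. The tuning may depend on $n$, $q$, $\sigma$, $M$ and $L$.

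\begin{theorem}[Local Adaptivity]\label{linear}
Let $p\ge3$ and let the errors be Gaussian. Every linear smoother satisfies
\[
\sup_{f\in\cF(L)}\E\|\tilde F-f\|_2^2\gtrsim n^{-2/(p+2)}/\log^2n .
\]
\end{theorem}

\begin{proof}
We use a Bayesian form of the quadratic hull argument in \citet{DJ}. Apply Lemma \ref{bumps} with $s=n^{-1/(p+2)}$. Let $f=\sum_{j\le m}\eta_jg_j$, where a uniformly random set of $N$ coefficients receive independent uniform signs and the others are zero. This prior is supported on $\cF(L)$. The coefficients are centered and uncorrelated, with variance $\tau^2=N/m\asymp s^2/\log^2n$.

Given $\mathcal X$ and $x$, the mean squared error of a linear smoother at $x$ is a quadratic polynomial in $(\eta_j)$. Its average risk is therefore unchanged if the $\eta_j$ are replaced by independent $N(0,\tau^2)$ variables. Under this Gaussian prior, since the supports are disjoint, the Bayes risk among all estimators is
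\[
\sum_{j\le m}\|g_j\|_2^2\ \E\Big\{\tau^{-2}+\sigma^{-2}\sum_ig_j(X_i)^2\Big\}^{-1}.
\]
By Jensen's inequality this is $\gtrsim(\tau^{-2}+ns^p)^{-1}\gtrsim s^2/\log^2n$.
\end{proof}

The table lists the rates over $\cF(L)$, with logarithmic factors omitted.

\begin{center}
\begin{tabular}{lccc}
\hline
 & $p=3$ & $p=4$ & $p\ge5$\\
\hline
Minimax rate & $n^{-4/7}$ & $n^{-1/2}$ & $n^{-2/p}$\\
Regularized DTL & $n^{-4/7}$ & $n^{-1/2}$ & $n^{-2/p}$\\
Lower bound for linear smoothers & $n^{-2/5}$ & $n^{-1/3}$ & $n^{-2/(p+2)}$\\
\hline
\end{tabular}
\end{center}

\section{Discussion}

Comparing unit normals, and not gradients, has two consequences for the DTL. Steep features are cheap, which lets the learner recover narrow peaks and makes it minimax over $\cF(L)$ in every dimension. Spikes that fit the noise are cheap as well. The smoothing needed to suppress them is more than a H\"older function of order $\beta$ can tolerate once $p>2\beta$.

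Several questions remain. Our theorems concern approximate global minimizers of a nonconvex objective, and they do not say that a gradient method finds one. We have not tried to minimize the powers of $\log n$, and we have not analyzed the objective without trimming. In Theorem \ref{holder}(2), the lower bound for $\lambda<\log^an$ is proved for the in-sample error only, and at $\beta=2$ it uses a ball of polylogarithmic radius. Finally, Lemma \ref{rigidity} needs few properties of the mesh, which suggests trying the same argument on triangulations of low-dimensional manifolds in a large feature space.

\end{document}
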